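# Superexponentially Many Correlated Attractors in a Noiseless Associative Memory Model for Almost Every Weak Association Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the zero-temperature attractors of the Griniasty–Tsodyks–Amit network, in which each of $c$ random patterns is associated with its neighbours in a sequence with strength $a$. Earlier studies found a few coexisting types. We prove that the number of attractors is $2^{\Theta(c^2)}$ as $c\to\infty$, for almost every $a\in(0,1/3)$ if the sequence is cyclic, and for almost every $a\in(0,1)$ if it is open. The exceptional values of $a$ have Hausdorff dimension less than one. The attractors that we construct are localized around a single pattern and are exponentially close to one another. They persist under extensive loading if the load and the temperature are exponentially small in $c$. In contrast, for every $a\in[0,1]$, independent uniform perturbations of size $\varepsilon$ in the learning strengths leave at most $(11c/\varepsilon)^c$ attractors on average.

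## 1. Introduction

Attractor neural networks are a standard model of persistent activity in the cortex. Miyashita and Chang recorded such activity in the temporal cortex of monkeys. Miyashita then found that unrelated pictures evoke correlated activities if they were close in the training sequence [1, 2].

Griniasty, Tsodyks and Amit accounted for this by adding a Hebbian term of strength $a$ between consecutive patterns [3]. At zero temperature and for $1/2<a<1$, a stored pattern evolves to a *correlated attractor* with overlaps
$$2^{-7}(\dots,0,1,3,13,51,77,51,13,3,1,0,\dots).$$
Its structure was analysed in [4, 7], extensive loading in [5], and an inhibitory variant in [8].

Uezu, Hirano and Okada studied the coexistence of attractors in this model [6]. For $c=13$ patterns they found that correlated attractors also occur for $a<1/2$. These coexist with the Hopfield attractors and with mixed states, in both finite and extensive loading. This raises the question of how many attractors coexist, and whether they can be described by a short list of types.

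For the Hopfield model ($a=0$), Amit, Gutfreund and Sompolinsky found of order $3^c$ symmetric mixtures, together with asymmetric ones [9]. Gayrard constructed a hierarchical family, which has $2^{O(c\log c)}$ members [10]. The self-consistency condition at $a=0$ also appears in the study of Boolean functions [11]. We know of no earlier determination of the growth rate for $a>0$. The difficulty there is that every overlap exerts a field on the neighbouring patterns, so that small overlaps cannot be chosen independently.

In this paper we determine the order of the logarithm of the number of attractors at zero temperature.

- For almost every $a\in(0,1/3)$ on a cyclic sequence, and almost every $a\in(0,1)$ on an open one, the number lies between $2^{\gamma c^2}$ and $2^{c^2}$ for all large $c$. Here $\gamma>0$ is an absolute constant. The lower bound already holds for attractors localized around one given pattern (Theorem 1).
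- If the learning strengths are randomly perturbed by $\varepsilon$, the mean number is at most $(11c/\varepsilon)^c$ (Theorem 2).
- The attractors of Theorem 1 trap the microscopic dynamics in the extensively loaded model of [6], for sufficiently small load and temperature (Theorem 3).

The idea is to cancel the association at a positive fraction of the patterns. A pattern lying between two exactly opposite overlaps receives no field from its neighbours. We build a state with many such patterns, in which the local field nearly vanishes on one small group of neurons. On that group the decoupled patterns can be mixed in $2^{\Theta(c^2)}$ self-consistent ways.

The model is defined in §2. Finite loading is treated in §3 and extensive loading in §4. A summary and the limitations of the results are given in §5.

## 2. Model

There are $N$ neurons $s_i=\pm1$ and $c\ge3$ patterns, whose components $\xi_i^\mu$ are independent uniform signs. The synaptic weights are
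$$J_{ij}=\frac1N\sum_{\mu,\nu}\xi_i^\mu A_{\mu\nu}\xi_j^\nu\quad(i\ne j),\qquad J_{ii}=0 .$$
Here $A_{\mu\mu}=1$, $A_{\mu\nu}=a$ for neighbouring patterns, and the other entries vanish.

In the *cyclic* sequence of [3, 6], patterns $c$ and $1$ are neighbours. In the *open* sequence they are not. Let $d$ be the number of neighbours of pattern $1$, and put
$$a_d=1/3\quad(d=2,\ \text{cyclic}),\qquad a_d=1\quad(d=1,\ \text{open}).$$

At each step a uniformly chosen neuron takes the value $\pm1$ with probability $(1\pm\tanh\beta h_i)/2$, where $h_i=\sum_jJ_{ij}s_j$ and $\beta=1/T$. For fixed $c$ and $N\to\infty$, the overlaps $m_\mu=N^{-1}\sum_i\xi_i^\mu s_i$ obey [6]
$$\frac{dm}{dt}=-m+[\,\xi\tanh(\beta\,\xi\cdot Am)\,]. \tag{1}$$
Square brackets denote the average over uniform signs. At $T=0$ the hyperbolic tangent is replaced by the sign function.

For $F:\{\pm1\}^c\to\{\pm1\}$, put $m(F)=[\xi F(\xi)]$. We call $F$ an *attractor with margin* $\kappa>0$ if
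$$F(\xi)\;\xi\cdot Am(F)\ge\kappa\qquad\text{for all }\xi. \tag{2}$$
Near $m(F)$, eq. (1) at $T=0$ then reads $dm/dt=m(F)-m$, so this point is exponentially stable. Let $\mathcal N(A)$ be the number of attractors with any positive margin.

An attractor is an odd function and is determined by $m(F)$. Each $2^{c-1}m_\mu(F)$ is a sum of $2^{c-1}$ signs. As in Chow's count of threshold functions [12], it follows that
$$\mathcal N(A)\le(2^{c-1}+1)^c\le2^{c^2}. \tag{3}$$

## 3. Finite Loading Case

### 3.1 Theory

**Mixing the decoupled patterns**

We first solve the problem that will remain on the small group of neurons. Its variables are $r$ decoupled patterns $\zeta\in\{\pm1\}^r$ and a sign $\zeta_0$ that represents all the other patterns. Pairs of weights $2^{-j}$, which we use here, also occur in the mixtures of [10].

**Lemma 1.** *Let $r$ be sufficiently large, $u_*\in[0.6,0.7]$ and $1\le\Lambda\le r^2$. Put $b(u)=\frac12+\Lambda(u-u_*)$. There are at least $2^{r^2/9}$ odd functions $g(\zeta_0,\zeta)$ with values $\pm1$ such that $u=[\zeta_0g]$ and $y=[\zeta g]$ satisfy*
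$$g(\zeta_0,\zeta)\,\bigl(b(u)\zeta_0+y\cdot\zeta\bigr)\ge2^{-r}\quad\text{for all }(\zeta_0,\zeta),$$
$$0.6\le u\le0.71,\qquad 0.5\le b(u)\le0.51,\qquad\|y\|_1\le3/2 .$$

*Proof.* Put $k=\lfloor r/4\rfloor$, $h=2^{-k}$, $\ell=r-2(k-1)-3$ and $\theta=\frac34+h^2-u_*$.

Choose any multiples $v_1,\dots,v_\ell$ of $2h$ in $[0,1/(50\ell)]$, and put $v_{\ell+1}=h$. The sum of their squares is less than $\theta$. Choose $v_{\ell+2}$ and then $v_{\ell+3}$ as the largest multiples of $2h$ that keep the sum of squares at most $\theta$. The first choice leaves a remainder of at most $2h$, so
$$0\le\theta-\|v\|_2^2\le6h^{3/2},\qquad\|v\|_1<0.42 .$$

Name the $r$ signs $\zeta'_j,\zeta''_j$ $(2\le j\le k)$ and $\zeta_i$ $(1\le i\le\ell+3)$, and define
$$U=\frac{\zeta_0}2+\sum_j2^{-j}\zeta_j',\qquad U'=\sum_j2^{-j}\zeta_j'',\qquad V=\sum_iv_i\zeta_i,$$
$$g=\operatorname{sgn}(U+U'+V).$$
The variable $U$ is uniform on the odd multiples of $h$ in $(-1,1)$. The variable $U'+V$ is an even multiple of $h$ in $(-1,1)$. Hence $|U+U'+V|\ge h$, and the average of $g$ over $U$ is exactly $U'+V$.

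It follows that $[\zeta_ig]=v_i$ and $[\zeta''_jg]=2^{-j}$. By symmetry $[\zeta_j'g]=2^{-j}$. Thus $y$ is exactly the vector of weights, and $\|y\|_1\le3/2$.

Given $\zeta_0=1$, the average of $g$ over $U$ is $1-2\max(-U'-V,0)$. Hence $u=1-[\,|U'+V|\,]$. For an odd multiple $x$ of $h$ with $|x|<1/2$,
$$[\,|U'+x|\,]=\tfrac14+x^2-h^2 .$$
Indeed, both sides have second difference $8h^2$ in steps of $2h$, and they agree at $x=\pm(\frac12-h)$. Therefore $u=\frac34+h^2-\|v\|_2^2$, and
$$0\le b(u)-\tfrac12\le6r^2h^{3/2}\le h/2 .$$
This gives the required inequality, with lower bound $h/2\ge2^{-r}$.

Different choices of $v$ give different $y$. There are at least $(100\ell h)^{-\ell}=2^{r^2/8-O(r\log r)}$ choices. ∎

**Decision lists**

A sign sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ will always begin with $(+,-,-,-)$. A *run* is a maximal block of consecutive equal signs. Define
$$M_i=\sum_{j>i,\ \sigma_j\ne\sigma_i}2^{1-j}\quad(i\ge1),\qquad M_0=1-M_1 . \tag{4}$$
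These will be the overlaps of a *decision list*: a neuron examines the patterns in order and follows the first one that departs from $\sigma$. The attractor of [3] is given by a rule of a similar kind (see [4, 7]).

For $i\ge1$, eq. (4) gives $M_i\le2^{1-i}$ and
$$M_{i+1}=M_i\ \ \text{if }\sigma_{i+1}=\sigma_i,\qquad M_i+M_{i+1}=2^{1-i}\ \ \text{otherwise}. \tag{5}$$
Thus $M_{i+1}=\min(M_i,2^{1-i}-M_i)$. The sequence $M$ is nonincreasing, and $M_1=M_2=M_3\le1/4$.

For $i\le L$, the number $M_i$ depends on the signs after position $L$ only through
$$u_L=-\sum_{j\ge1}\sigma_{L+j}2^{-j}\in[-1,1].$$
The dependence is affine, with
$$\partial M_i/\partial u_L=2^{-L}\sigma_i . \tag{6}$$

The *bonds* are the pairs $\{i,i+d\}$, $i\ge0$, together with $\{0,1\}$ when $d=2$. They arrange the indices as $0,1,2,\dots$ for $d=1$, and as $\dots,3,1,0,2,4,\dots$ for $d=2$. With the convention $M_{-1}=M_0$, put for $i\ge1$
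$$W_i=M_i+a(M_{i-d}+M_{i+d}),\qquad Q_i=\sum_{j>i,\ \sigma_j\ne\sigma_i}W_j .$$
The next lemma says that the field of each pattern outweighs those of all its later opponents.

**Lemma 2.** *Let $a=a_d$. Then $W_i\ge Q_i$ for every $\sigma$ and every $i\ge1$. If $i$ lies in a run of length at least $2$ that is followed by a run of length at least $5$, then also $(1+a)M_i\ge Q_i$.*

*Proof.* By continuity we may assume that all runs are finite. Within a run, $M_i$ and $Q_i$ are constant and $W_i$ is nonincreasing. So let $i$ be the last index of a run.

Let $\ell,\ell'$ be the lengths of the next two runs, and put $i'=i+\ell+\ell'$. Measure $M$ in units of $2^{1-i}$. Let $X\ge Y\ge Z\ge Z'$ be its values on the run of $i$ and on the next three runs. By (5),
$$X+Y=1,\qquad Y+Z=2^{-\ell},\qquad Z+Z'=2^{-\ell-\ell'}.$$

Put $R_i=M_i+a(M_{i-d+1}+M_{i+d})$, so that $R_i\le W_i$. We claim that
$$\sum_{j=i+1}^{i+\ell}W_j+R_{i'}\le R_i . \tag{7}$$
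The sum in (7) equals $Q_i-Q_{i'}$. Iterating (7) therefore gives $Q_i\le R_i\le W_i$. There are three cases.

*Case $d=1$, $a=1$.* Inequality (7) reads $(3\ell-2)Y+3Z+Z'\le1$. For $\ell\ge2$, the left side is at most $(3\ell-2)2^{-\ell}\le1$. For $\ell=1$, it equals $(Y+Z)+(Z+Z')+Z\le\frac12+\frac14+\frac14$.

*Case $d=2$, $a=1/3$, $\ell\ge2$.* Three times the left side of (7) is at most $M_{i-1}+X+(5\ell-3)Y+6Z$. Three times the right side is $M_{i-1}+3X+Y$. It suffices that $(5\ell-2)Y+6Z\le2$. This holds because $(5\ell-2)2^{-\ell}\le2$.

*Case $d=2$, $a=1/3$, $\ell=1$.* Here $X-Y=2Z$, and (7) becomes
$$M_{i+3}+M_{i'-1}+M_{i'+2}\le4Z .$$
If $\ell'\ge2$, each term on the left is at most $Z$. If $\ell'=1$, the terms are $\frac14-Z$, $\frac12-Z$ and $M_{i+4}\le\frac18-M_{i+3}=Z-\frac18$. Their sum is at most $\frac58-Z$. This is at most $4Z$, since $Z\ge Z'$ gives $Z\ge1/8$.

For the second assertion, $\ell\ge5$ gives $X\ge31/32$ and $\sum_{j>i}M_j\le(\ell+1)2^{-\ell}\le3/16$. Hence
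$$Q_i\le\sum_{j>i}W_j\le daX+\tfrac3{16}(1+2a)\le(1+a)X$$
for both values of $d$. ∎

**Placing the list on the sequence**

Let $c$ be large and $t=\lfloor c/2\rfloor$. An index $e\le t-5$ is a *mark* of $\sigma$ if
$$\sigma_{e-5}=\dots=\sigma_e=+,\qquad\sigma_{e+1}=\dots=\sigma_{e+5}=- .$$
At each mark we *cut* the bond $\{e-4,e-4+d\}$. If $d=2$ and the mark is not the first one, we also cut $\{e-5,e-3\}$. The two ends of a cut have equal values of $\sigma$ and equal values of $M$.

Let $K$ be the number of cuts. Then $K\le c/11$, and for $d=2$ it is zero or odd. Put $n=c-1-K$.

We place the indices $0,\dots,n$ on the sequence in the order given by the bonds, with index $0$ at pattern $1$. In each cut we insert one further pattern, called *free*. This uses exactly $c$ patterns. For $d=2$, the indices $n-1$ and $n$ become neighbours and close the cycle.

Choose signs $\tau_0=1,\tau_1,\dots,\tau_n$ that agree across uncut bonds and are opposite across cuts. The overlap at index $i$ will be $\tau_iM_i$, so every free pattern lies between opposite overlaps. If $d=2$ and $K>0$, then $\tau_{n-1}=-\tau_n$.

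Accordingly, define a symmetric matrix $B$ on all indices $i\ge0$ as follows:

- $B_{ii}=1$;
- $B_{ij}=a$ for the uncut bonds within $\{0,\dots,n\}$;
- $B_{n-1,n}=-a$ if $d=2$;
- all other entries vanish.

Put $w=BM$. Since $M$ is nonincreasing, we have the following.

**(P1)** $M_i\le w_i\le W_i$ for $i\ge1$, and $w_i=M_i$ for $i>n$.

**(P2)** For $1\le i\le n-d$, either $w_i=W_i$, or $i$ is an end of a cut and $w_i\ge(1+a)M_i$.

**(P3)** If $d=2$, then $w_{n-1}-M_{n-1}\ge w_n-M_n$.

For (P2), note that each end of a cut keeps its other bond, which leads to an earlier index or to an index in the same run. The two sides of (P3) are $a(M_{n-3}-M_n)$ and $a(M_{n-2}-M_{n-1})$.

**Choice of the signs**

The field on the neurons that follow $\sigma$ throughout is
$$\Psi(\sigma)=\sum_{i\ge0}\sigma_iw_i .$$
We need it to be nearly zero. A *word* is a finite sequence $\sigma=(\sigma_0,\dots,\sigma_c)$. Let $\sigma^+$ and $\sigma^-$ be its continuations by constant signs $+$ and $-$. We say that $a$ *selects* the word if
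$$\Psi(\sigma^+)\le0\le\Psi(\sigma^-).$$

**Lemma 3.** *Every $a\in(0,a_d]$ selects some word. The values of $a$ that select a given word lie in an interval of length $12(c+1)2^{-c}$.*

*Proof.* For a fixed sequence write $\Psi=p+aq$. Then $q$ is a sum of terms $\pm(\sigma_iM_j+\sigma_jM_i)$, one for each off-diagonal pair of $B$.

For $d=2$, the bonds within $\{0,1,2,3\}$ contribute $2M_1-2$, and the others at most $2M_1+2\sum_{j\ge4}M_j\le2M_1+\frac12$. For $d=1$, the two contributions are $-2M_1-1$ and at most $M_1+\frac12$. In both cases
$$q\le-1/2 . \tag{8}$$
By (6),
$$\Psi(\sigma^-)-\Psi(\sigma^+)=2^{1-c}\sum_{i,j\le c}\sigma_iB_{ij}\sigma_j\le6(c+1)2^{-c}.$$
A selected word therefore has $-6(c+1)2^{-c}\le\Psi(\sigma^+)\le0$. Together with (8), this proves the second assertion.

Now order the words lexicographically, with $+$ before $-$. For the first word, $\sigma^+$ has $M=(\frac34,\frac14,\frac14,\frac14,0,\dots)$, so $p=0$ and $\Psi(\sigma^+)<0$. For the last word, $\sigma^-$ has $M=(1,0,\dots)$, so $\Psi(\sigma^-)=1-da\ge0$.

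We show that, whenever $\tilde\sigma$ immediately follows $\sigma$,
$$\Psi(\sigma^-)\ge\Psi(\tilde\sigma^+). \tag{9}$$
The first word with $\Psi(\sigma^-)\ge0$ is then selected.

The sequences $\sigma^-$ and $\tilde\sigma^+$ agree before some position $k$. From there they read $(+,-,-,\dots)$ and $(-,+,+,\dots)$. They have the same $M$, with $M_j=0$ for $j>k$. If both values of $\Psi$ are computed with one matrix $B$, their difference is $2G$, where
$$G=w_k-\sum_{j>k}w_j .$$
If $k>n-d$, then $G\ge M_k$ by (P1) and (P3). If $k\le n-d$ and no cut has an end at $k$ or later, then
$$G=M_k+aM_{k-d}-a\sum_{j=k-d+1}^kM_j\ \ge\ \bigl(1-(d-1)a\bigr)M_k\ \ge\ daM_k . \tag{10}$$

If $k>t$, the two words have the same $B$ and all cuts lie before $k$. So (9) follows.

If $k\le t$, first compute both values without cuts; the value of $n$ is then irrelevant. By (10), the difference is at least $2daM_k$. A cut at a mark $e$ lowers $\Psi$ by $2aM_e$. Marks with $e+5<k$ are common to the two words and carry the same cuts. The only other possible mark of $\sigma$ is $e=k$, which lowers $\Psi(\sigma^-)$ by at most $2daM_k$. Other marks of $\tilde\sigma$ only lower $\Psi(\tilde\sigma^+)$. This proves (9). ∎

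### 3.2 Results

**Equal learning strengths**

Let $D(\mu)$ be the distance from pattern $1$ to pattern $\mu$ along the sequence.

**Theorem 1.** *There are absolute constants $\gamma,\delta>0$ and $c_0$ with the following property. For $d\in\{1,2\}$ and $c\ge c_0$, there is a set $E_c$, covered by at most $2^{(1-\delta)c}$ intervals of length $2^{-c}$, such that for every $a\in(0,a_d)\setminus E_c$ there are at least $2^{\gamma c^2}$ attractors with margin $2^{-c}$ and*
$$m_1\ge3/4,\qquad|m_\mu|\le2^{1-D(\mu)/2}\quad\text{for all }\mu . \tag{11}$$
*Each of them has nonzero overlap with at least $9c/10$ patterns.*

*Consequently, for every $a\in(0,a_d)$ outside a set of Hausdorff dimension at most $1-\delta$,*
$$2^{\gamma c^2}\le\mathcal N(A)\le2^{c^2}\qquad\text{for all sufficiently large }c .$$

*Proof.* **Step 1: the exceptional set.** Put $\varepsilon_0=10^{-5}$. Call a word *good* if it has the following three properties.

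1. $K\ge\varepsilon_0c$.
2. Every window of $\lfloor\varepsilon_0c/4\rfloor$ consecutive positions in $\{4,\dots,c\}$ contains the string $(-,-,+,+,-,-,+,-,+)$.
3. $\bigl|\sum_{i\le j}\sigma_i\sigma_{i+d}\bigr|\le c/100$ for all $j\le c-d$.

For independent uniform $\sigma_4,\dots,\sigma_c$, each property fails with exponentially small probability. For the first, there are $c/22-O(1)$ disjoint blocks of length 11 before position $t$. Each gives a mark with probability $2^{-11}$, and $2^{-11}/22>2\varepsilon_0$, so Hoeffding's inequality applies. For the second, divide each window into blocks of length 9 and take a union bound. For the third, the products $\sigma_i\sigma_{i+d}$ with $i\ge4$ are independent uniform signs.

Let $E_c$ consist of the values of $a$ that select a word that is not good, together with those for which $1-a/a_d<2^{-c/4}$. By Lemma 3, $E_c$ has the stated covering for some absolute $\delta>0$.

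For $s>1-\delta$ we have $\sum_c2^{(1-\delta)c}2^{-sc}<\infty$. Hence the set of $a$ lying in infinitely many $E_c$ has Hausdorff dimension at most $1-\delta$. With (3), the last assertion of the theorem follows from the first.

Now fix $a\in(0,a_d)\setminus E_c$ and a word that it selects. This word is good.

**Step 2: reduction to Lemma 1.** By property 2, the string of length 9 occurs in the window starting at $n+1$. Let $L$ be the position of its fourth sign, and put $P=2^{-L}$. Then
$$n<L-3,\qquad L-n\le\varepsilon_0c/4,\qquad(\sigma_{L-3},\dots,\sigma_L)=(-,-,+,+).$$
Moreover, every continuation of the word has $u_L\in[5/8,11/16]$.

Give the indices $n+1,\dots,L$ to any $L-n$ of the free patterns, with $\tau_i=1$. The number of remaining free patterns is
$$r=c-1-L\ge3\varepsilon_0c/4 .$$

Keep $\sigma_0,\dots,\sigma_L$ fixed and regard $u=u_L$ as a variable. Define $b(u)$ by
$$P\,b(u)=\sum_{i\le L}\sigma_iw_i .$$
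By (6), $b$ is affine with slope $\Lambda=\sum_{i,j\le L}\sigma_iB_{ij}\sigma_j$. Property 3 and $K\le c/11$ give
$$c/2\le L+1-2(c/100+K+2)\le\Lambda\le3c .$$

The sum $\sum_{i\le c}\sigma_iw_i$ is affine in $u_c$. It equals $\Psi(\sigma^+)$ at $u_c=-1$ and $\Psi(\sigma^-)$ at $u_c=1$. So it vanishes for some continuation of the selected word. For that continuation,
$$P\,|b(u_L)|\le\sum_{j>L}M_j\le2P .$$
Hence $b(u_*)=1/2$ at a point $u_*$ within $5/c$ of $[5/8,11/16]$. For large $c$, Lemma 1 applies.

Take any of its functions $g$, with the corresponding $u$ and $y$. Replace the signs after position $L$ by a sequence with $u_L=u$. This does not change the marks or the matrix $B$.

**Step 3: the state and its field.** Let $x_i$ be $\tau_i$ times the component of $\xi$ at the pattern with index $i\le L$. Let $\zeta$ be the other $r$ components. Define an odd function $F$ as follows.

- If $x_i=x_0\sigma_i$ for all $i\le L$, put $F=g(x_0,\zeta)$.
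- Otherwise put $F=x_i$, where $i$ is the first index with $x_i\ne x_0\sigma_i$.

By oddness we may condition on $x_0=1$. The first departure occurs at $j$ with probability $2^{-j}$, and then $F=-\sigma_j$. With probability $P$ there is no departure, and then the mean of $F$ is $u$. Thus, for $1\le i\le L$,
$$[x_iF]=2^{-i}-\sum_{i<j\le L}2^{-j}\sigma_i\sigma_j+P\sigma_iu=M_i .$$
In the same way $[x_0F]=M_0$ and $[\zeta F]=Py$.

The associative fields on each free pattern cancel. With $m=m(F)$, we therefore get
$$\xi\cdot Am=\sum_{i\le L}w_ix_i+P\,y\cdot\zeta+\mathcal E,\qquad
\mathcal E=a\sum_{\text{cuts }\{j,j+d\}}m_{\phi(j)}\,\tau_j\,(x_j-x_{j+d}). \tag{12}$$
Here $\phi(j)$ is the free pattern in the cut. Summing the overlaps of the free patterns gives
$$|\mathcal E|\le2\Bigl(\sum_{j>n}2^{1-j}+\tfrac32P\Bigr)\le7\cdot2^{-n}. \tag{13}$$

If there is no departure, then $\mathcal E=0$ and (12) equals $P(b(u)x_0+y\cdot\zeta)$. By Lemma 1, inequality (2) holds there with $P2^{-r}=2^{1-c}$.

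**Step 4: the remaining neurons.** Suppose that $x_0=1$ and that the first departure is at $i$. Since all $w_j$ with $j\ge1$ are nonnegative, (12) and Lemma 1 give
$$F\;\xi\cdot Am\ge2\Delta_i-2.01P-|\mathcal E|,\qquad
\Delta_i=w_i-\sum_{i<j\le L,\ \sigma_j\ne\sigma_i}w_j . \tag{14}$$
With the signs and the cuts held fixed, $\Delta_i$ is an affine function $\Delta_i(a)$. We bound it at $a=0$ and at $a=a_d$.

At $a=0$, eq. (4) gives
$$\Delta_i(0)\ge\sum_{i<j\le L,\ \sigma_j\ne\sigma_i}(2^{1-j}-M_j),\qquad
2^{1-j}-M_j=\sum_{l>j,\ \sigma_l=\sigma_j}2^{1-l}.$$
Consequently
$$\Delta_i(0)\ge2^{-j}\qquad\text{whenever } i<j<L\text{ and }\sigma_j=\sigma_{j+1}\ne\sigma_i . \tag{15}$$
For $i\le L-2$, one of $j=L-1$ and $j=L-3$ is allowed in (15). For $i=L-1$ and $i=L$, we have $\Delta_i(0)=(1+u)P$. Hence $\Delta_i(0)\ge\frac32P$ for every $i$.

If $i>n-d$, then (P1) and (P3) give $\Delta_i(a)\ge\Delta_i(0)$.

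If $i\le n-d$, consider $a=a_d$. Lemma 2 and (P2) give $w_i\ge Q_i$. Choose $j\in\{L-2,L-1\}$ with $\sigma_j\ne\sigma_i$. By (P1) and (5),
$$\Delta_i(a_d)\ge W_j-w_j\ge a_dM_{j-d}\ge\tfrac13M_{L-2}=\tfrac13(7-u)P\ge2P .$$
Interpolation in $a$ gives, for these $i$,
$$\Delta_i(a)\ge(1-a/a_d)\,\Delta_i(0)+(a/a_d)\,2P . \tag{16}$$
Thus $\Delta_i(a)\ge\frac32P$ in all cases. If $\mathcal E=0$, the bound (14) is at least $0.99P\ge2^{-c}$.

If $\mathcal E\ne0$, some end of a cut departs from $\sigma$. So $i\le e-2$, where $e$ is the last mark. Apply (15) with $j=e+1$ if $\sigma_i=+$, and with $j=e-5$ if $\sigma_i=-$. This gives $\Delta_i(0)\ge2^{-c/2}$, and then $\Delta_i(a)\ge2^{-3c/4}$ by (16). Since $n\ge10c/11-1$, the bounds (13) and (14) again give at least $2^{-c}$ for large $c$.

Therefore $F$ is an attractor with margin $2^{-c}$.

**Step 5: counting and localization.** Distinct functions $g$ give distinct $F$. There are at least $2^{r^2/9}\ge2^{\gamma c^2}$ of them, with $\gamma=\varepsilon_0^2/16$.

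We have $m_1=M_0\ge3/4$. The pattern with index $i\le n$ is at distance at most $2i$ from pattern $1$. Its overlap has modulus $M_i$, and $0<M_L\le M_i\le2^{1-i}$. The free patterns have overlaps of modulus at most $2^{-n}$. This proves (11). Finally, $n+1\ge9c/10$. ∎

**Unequal learning strengths**

The construction used exact cancellations between learning strengths. The next theorem shows that some such coincidence is necessary.

**Theorem 2.** *Let $0\le a\le1$ and $0<\varepsilon\le1$, for either type of sequence. Add independent uniform variables on $[-\varepsilon,\varepsilon]$ to the diagonal entries of $A$ and to the entries joining neighbours, keeping the matrix symmetric. The resulting matrix $\tilde A$ satisfies*
$$\mathbb E\,\mathcal N(\tilde A)\le(11c/\varepsilon)^c .$$

*Proof.* Fix an odd function $F$, and put $m=m(F)$ and $z=\tilde Am$. Let $\bar m_\mu$ be the largest of the numbers $|m_\nu|$, where $\nu$ is $\mu$ or a neighbour of $\mu$. Put $I=\{\mu:\bar m_\mu>0\}$. Then $z$ vanishes outside $I$.

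For $\mu\in I$, choose $\nu(\mu)$ attaining the maximum, with $\nu(\mu)=\mu$ whenever possible. The entries $\tilde A_{\mu\nu(\mu)}$ are distinct random variables, because $|m_{\nu(\mu)}|>|m_\mu|$ whenever $\nu(\mu)\ne\mu$.

Condition on all other entries. Then $(z_\mu)_{\mu\in I}$ is an affine function of the chosen ones. If the indices are ordered by $|m_\mu|$, its Jacobian matrix is triangular, with diagonal entries $m_{\nu(\mu)}$. So its density is at most $\prod_{\mu\in I}(2\varepsilon\bar m_\mu)^{-1}$.

For $\mu\in I$ we have $|z_\mu|\le6\bar m_\mu\le6$ and $\bar m_\mu\ge2^{1-c}$. The probability that $F$ is an attractor is therefore at most
$$\int_{C_F\cap[-6,6]^I}\ \prod_{\mu\in I}\frac{3\,dz_\mu}{\varepsilon\max(|z_\mu|,2^{-c})},\qquad
C_F=\{z:\ F(\xi)\,\xi\cdot z>0\text{ for all }\xi\}.$$
The cones $C_F$ are disjoint. Summing first over the functions $F$ with a given $I$, and then over $I$, we obtain
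$$\mathbb E\,\mathcal N(\tilde A)\le\Bigl(1+\frac6\varepsilon\bigl(1+\ln(6\cdot2^c)\bigr)\Bigr)^c\le(11c/\varepsilon)^c .\qquad∎$$

By Markov's inequality, disorder of size $\varepsilon=2^{-o(c)}$ leaves only $2^{o(c^2)}$ attractors, with probability tending to one. On the other hand, the perturbation changes each field by at most $3c\varepsilon$. So all the attractors of Theorem 1 survive if $\varepsilon\le2^{-c}/(6c)$.

## 4. Extensive Loading Case

### 4.1 Theory

As in [6], we add $\lfloor\alpha N\rfloor$ further independent patterns $\eta^\lambda$. They contribute $N^{-1}\sum_\lambda\eta_i^\lambda\eta_j^\lambda$ to $J_{ij}$ for $i\ne j$. Let $\omega(s)$ be the vector of overlaps with these patterns. The Hamiltonian is
$$H(s)=-\frac N2\bigl(m(s)\cdot Am(s)+\|\omega(s)\|_2^2\bigr)+\text{const}.$$

For an attractor $F$, let $s^F_i=F(\xi_i^1,\dots,\xi_i^c)$. Fix $c\ge40$ and $0\le a\le1$, and put
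$$\kappa=2^{-c},\qquad\rho=\frac{\kappa}{100c}.$$
Then $\ln(e/\rho)\le c$. We use an energy-barrier argument of the kind introduced by Newman [13].

**Lemma 4.** *Let $0<\alpha\le\kappa\rho/10$, and let $F$ be an attractor with margin $\kappa$. With probability tending to one as $N\to\infty$, every $s$ at Hamming distance $\lfloor\rho N\rfloor$ from $s^F$ satisfies*
$$H(s)\ge H(s^F)+\kappa\rho N .$$

*Proof.* By the law of large numbers, $m(s^F)\to m(F)$. Let $S$ be the set of flipped neurons, and put $\Delta m=m(s^F)-m(s)$. Uniformly in $S$, inequality (2) gives
$$\Delta m\cdot Am(s^F)\ge2\kappa\rho-o(1),\qquad\tfrac12\Delta m\cdot A\,\Delta m\le6c\rho^2 .$$

The products $\eta_i^\lambda s_i^F$ are independent uniform signs. A sum $X$ of $k$ such signs satisfies $\mathbb E\exp(X^2/4k)\le\sqrt2$. Hence, for a fixed set $S$ and $x\ge0$,
$$\mathbb P\Bigl(\sum_\lambda\Bigl(\sum_{i\in S}\eta_i^\lambda s_i^F\Bigr)^2>4|S|(\alpha N+x)\Bigr)\le e^{-\alpha N/2-x}.$$
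Apply this with $x=0$ to the set of all neurons. Apply it also with $x=c\rho N$ to each of the at most $e^{c\rho N}$ sets of size $\lfloor\rho N\rfloor$. With probability tending to one,
$$\|\omega(s^F)\|_2^2\le4\alpha,\qquad\|\omega(s)-\omega(s^F)\|_2^2\le16\rho(\alpha+c\rho).$$
Thus $\frac12\|\omega(s)\|_2^2\le5\alpha+16c\rho^2$, and for large $N$
$$\frac{H(s)-H(s^F)}N\ge2\kappa\rho-22c\rho^2-5\alpha-o(1)\ge\kappa\rho .\qquad∎$$

### 4.2 Results

**Theorem 3.** *Fix $c\ge40$, $0\le a\le1$ and $0<\alpha\le4^{-c}/(1000c)$. With probability tending to one over the patterns as $N\to\infty$, the following hold simultaneously for all attractors $F$ with margin $2^{-c}$.*

1. *The Hamming balls of radius $\lfloor\rho N\rfloor$ around the states $s^F$ are disjoint, and each contains a local minimum of $H$.*
2. *At $T=0$, the dynamics started from $s^F$ never leaves its ball.*
3. *For $0<T\le2^{-c}/(2c)$, it stays in its ball for $e^{c\rho N/2}$ steps, with probability at least $1-e^{-c\rho N/2}$.*

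*In particular, for $c$ and $a$ as in Theorem 1, the extensively loaded network has at least $2^{\gamma c^2}$ disjoint trapping regions localized around pattern $1$.*

*Proof.* There are finitely many $F$, so Lemma 4 holds for all of them together.

Two distinct attractors with margin $\kappa$ have fields differing by at least $2\kappa$ at some $\xi$. Hence
$$2\kappa\le3\|m(F)-m(F')\|_1\le6c\,\mathbb P(F\ne F').$$
So $s^F$ and $s^{F'}$ differ on a fraction at least $\kappa/(3c)-o(1)>2\rho$ of the neurons, and the balls are disjoint. By Lemma 4, the minimum of $H$ on a ball is not attained on its boundary. This proves the first assertion.

At $T=0$ the energy never increases, which proves the second.

For $T>0$ the Gibbs measure $\pi$ is stationary. Starting from $s^F$, the probability of being on the boundary of the ball at any given step is therefore at most
$$\frac{\pi(\text{boundary})}{\pi(s^F)}\le e^{c\rho N-\beta\kappa\rho N}\le e^{-c\rho N}.$$
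A union bound over the steps proves the third assertion. ∎

## 5. Summary and Discussion

We have shown that the noiseless Griniasty–Tsodyks–Amit network has $2^{\Theta(c^2)}$ attractors for almost every $a<1/3$ on a cyclic sequence, and for almost every $a<1$ on an open one. For these parameters, the coexistence observed in [6] extends to as many attractors as there are threshold functions, up to the constant in the exponent. The attractors are localized, but their overlaps are not confined to a bounded number of neighbours, as those of the attractor of [3] are. They persist at small extensive load. By Theorem 2, this growth rate depends on the uniformity of the learning strengths.

The results have the following limitations.

**Size and resolution.** The constant $\gamma$ is very small and $c_0$ is very large, so Theorem 1 says nothing about $c=13$. For given $a$ and $c$, the constructed states differ on a fraction at most $2^{-9c/10}$ of the neurons. We resolve them only at exponentially small load and temperature. We have not shown that a noisy version of a stored pattern evolves to one of them.

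**Range of $a$.** For the cyclic sequence we do not cover $a\ge1/3$, which includes the values $0.35$ and $0.4$ used in [6]. The constant $1/3$ cannot be improved in Lemma 2. If the signs end with $+,+,+,-,+,-,+,+,\dots$, the corresponding overlaps are proportional to $5,5,5,3,1,1,0,0,\dots$. The inequality $W_i\ge Q_i$ at the third of these positions then reads $5+6a\ge4+9a$.

It remains open whether the exceptional set can be removed, and whether the growth rate on a cyclic sequence changes at some larger value of $a$.
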